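# A Charging Proof of the Memory Bound of DenStream

Claude

*Autonomous unpublished manuscript*

## Abstract

DenStream clusters an evolving data stream and keeps suspected noise in a buffer of outlier micro-clusters, which it prunes every $l$ time units. Its memory theorem bounds this buffer logarithmically in the elapsed time $T$. The published proof uses a lower bound on the size of each micro-cluster, a system of inequalities and an induction. We replace all three steps by one observation: if each point in the $i$-th most recent pruning period is charged $1/i$, then every micro-cluster in the buffer has charge at least one. For a stream of speed $v$, the buffer therefore holds at most $vlH_{\lceil T/l\rceil}$ micro-clusters, where $H$ denotes the harmonic numbers, and at most $vl\log_2(T/l)$ when $T>4l$. The printed theorem omits the condition on $T$ and the rounding in the definition of $l$, and we show that each omission admits counterexamples. We also prove the printed formula verbatim when $T$ is sufficiently large in terms of the parameters.

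**Keywords:** Density based clustering, Evolving data streams, Memory bounds.

## 1 Introduction

A stream clustering algorithm cannot tell at once whether an isolated point is noise or the beginning of a new cluster. The DenStream algorithm of Cao, Ester, Qian and Zhou [1] postpones the decision. It stores such points in outlier micro-clusters (o-micro-clusters) and periodically deletes those that are too light for their age. The memory cost of this policy is the subject of the main theorem of [1].

Let $v$ be the stream speed, $\lambda>0$ the decay factor and $\beta\mu>1$ the outlier threshold. Put

$$\tau=\frac1\lambda\log\frac{\beta\mu}{\beta\mu-1},\qquad l=\lceil\tau\rceil .$$

Here $l$ is the pruning period, called $T_p$ in [1]. Throughout, $\log$ has base 2, as the equation defining $T_p$ requires. Theorem 4.1 of [1] states that after time $T$ the number of o-micro-clusters is at most

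$$v\tau(\log T-\log\tau). \tag{1.1}$$

The argument in [1] arrives at the bound $vlH_B$, where $B$ is the number of periods and $H_B=1+\frac12+\dots+\frac1B$. The passage to (1.1) relies on two tacit conventions:

1. The period $l$ is identified with $\tau$. When $\tau$ is not an integer, the formula has to be read with $l$ in place of $\tau$.
2. The stream spans more than four periods. The step $H_B\le\log B$ is valid only for $B\ge5$.

With these conventions made explicit, the theorem says that there are at most $vl(\log T-\log l)$ o-micro-clusters whenever $T>4l$. It becomes false if either convention is dropped.

This paper proves that statement, and the harmonic bound for every $T$, by a charging argument with the following features.

- It looks at the latest pruning only. The history of a micro-cluster is never followed.
- It needs no lower bound on the number of points in a micro-cluster, and no system of inequalities to be solved by induction.
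- It works directly from the pruning rule, through a termwise comparison with a geometric sum.

Section 2 reviews earlier work, and Section 3 fixes the model. The whole proof is in Section 4. Section 5 examines the two conventions, and Section 6 concludes.

## 2 Related work

The only earlier proof of the theorem known to us is the one in [1]. It follows the analysis of Lossy Counting by Manku and Motwani [5]. Time is cut into buckets, and the proof takes three steps. First, an o-micro-cluster created in the $i$-th most recent bucket contains at least $i$ points. Second, the numbers $c_i$ of such micro-clusters satisfy $\sum_{i\le j}ic_i\le jvl$ for all $j$. Third, an induction turns these constraints into $\sum_i c_i\le vlH_B$.

For Lossy Counting, the first step is immediate from the deletion rule. DenStream, however, compares a faded weight with a limit that never exceeds $\beta\mu$. A single test therefore cannot force a number of points that grows with $i$, and the micro-cluster must be followed through its successive tests. Neither this argument nor the induction is written out in [1]. Our proof needs neither.

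The buckets and the harmonic sum are taken from [1, 5]. Charging with harmonic prices is also a standard device, familiar from the analysis of greedy set cover [3]. What we add is Lemma 4.1, which shows that a single test on faded weights already certifies one unit of charge.

Other stream clustering methods prune in related ways. D-Stream [2] removes sporadic grid cells under exponential decay, and EDMStream [4] has a bound on its outlier reservoir that does not depend on the stream length. Their rules differ from that of DenStream, and we use none of their results.

## 3 Fundamental Concepts

We analyse Algorithms 1 and 2 of [1]. At each time $t=0,1,2,\dots$, the stream delivers $v$ points. A point of age $a$ has weight $2^{-\lambda a}$. We write $q=2^{-\lambda l}$ for the decay over one period.

**DEFINITION 3.1.** (*o-micro-cluster*) An o-micro-cluster summarizes a nonempty set of stream points. Its weight $w$ is the sum of their weights, and its creation time $t_o$ is the arrival time of the oldest of them.

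The o-micro-clusters are kept in the *outlier-buffer*, which is initially empty. Each arriving point is processed in two steps.

1. *Merging.* The point joins the nearest potential micro-cluster (these are stored outside the buffer) if the resulting radius is at most $\epsilon$. Failing that, it joins the nearest o-micro-cluster under the same condition. Failing that too, it starts a new o-micro-cluster. An o-micro-cluster whose weight exceeds $\beta\mu$ is promoted and leaves the buffer for good.
2. *Pruning.* If $l$ divides the current time $t$, every o-micro-cluster with $w<\xi(t-t_o)$ is deleted, where

$$\xi(a)=\frac{1-2^{-\lambda(a+l)}}{1-2^{-\lambda l}} .$$

In particular, distinct o-micro-clusters have no point in common. The function $\xi$ is increasing, and for integers $k\ge0$ it is a geometric sum:

$$\xi(kl)=1+q+\dots+q^k. \tag{3.1}$$

Fix an integer $T\ge1$. Let $N$ be the size of the buffer after processing any one of the points of the $T$-th time unit, that is, of time $T-1$. Put $B=\lceil T/l\rceil$. The latest pruning took place at time $s=(B-1)l$.

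**DEFINITION 3.2.** (*bucket, charge*) For $1\le i\le B$, bucket $i$ consists of the $l$ time units starting at $s-(i-1)l$, so that bucket 1 is the current one. A point that arrived in bucket $i$ has charge $1/i$. The charge of an o-micro-cluster is the sum of the charges of its points.

## 4 Memory Bound

The total charge of the stream is a harmonic sum. It is therefore enough to show that every o-micro-cluster holds a full unit of it.

**LEMMA 4.1.** *Every o-micro-cluster in the buffer has charge at least 1.*

*Proof.* Suppose that one of them, with $n$ points, has charge below 1. Its $j$ newest points each carry at least the charge of the $j$-th newest, so the $j$-th newest has charge below $1/j$. That point thus arrived before bucket $j$ began, that is, before time $s-(j-1)l$. This holds for $j=1,\dots,n$. Hence all $n$ points were already present at time $s$, and $s-t_o>(n-1)l$. The weight at time $s$ was then

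$$w<1+q+\dots+q^{n-1}=\xi((n-1)l)\le\xi(s-t_o),$$

so the o-micro-cluster was deleted at time $s$, a contradiction. ∎

**THEOREM 4.1.** *For every $T\ge1$, DenStream maintains $N\le vlH_B$ o-micro-clusters. If $T>4l$, then*

$$N\le vl(\log T-\log l).$$

*Proof.* The o-micro-clusters are disjoint, so by Lemma 4.1 their number is at most the total charge. Bucket 1 has received at most $v(T-s)$ points, and every other bucket $vl$. Therefore

$$\frac N{vl}\le\frac{T-s}{l}+\sum_{i=2}^B\frac1i=H_B-\Big(B-\frac Tl\Big)\le H_B .$$

If $T>4l$, then $B\ge5$, and $H_B\le H_5+\ln(B/5)\le\log B$ because $H_5<2.3<\log5$. Since $\log$ has slope below 1 on $[4,\infty)$, we get

$$\frac N{vl}\le\log B-\Big(B-\frac Tl\Big)\le\log\frac Tl . \qquad ∎$$

When $\tau$ is an integer, this bound is exactly (1.1). For instance, the default parameters of [1] are $\beta\mu=2$ and $\lambda=0.25$. They give $\tau=l=4$, so (1.1) holds for all $T>16$.

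## 5 Discussion

The proof is complete, and nothing in this section is needed for it. We show here that the two conventions correct the printed statement and are not losses of the charging method.

We begin with the condition on $T$. For $T\le l$ the logarithmic bound is not even positive. The next construction shows that it can still fail at $T=4l$, and that the harmonic bound is tight up to a factor $1-1/l$.

**PROPERTY 5.1.** *For all positive integers $l$ and $B$, there are parameters with $\tau=l$ and a stream for which $N\ge v+v(l-1)H_B$ at the end of time unit $T=Bl$.*

*Proof.* Take $v=B!$ and $\beta\mu=1/(1-2^{-\lambda l})$, so that $\tau=l$. Let $\lambda$ be small enough that $\beta\mu>B$, and start with no micro-clusters. In each time unit of bucket $i$, send $v/i$ groups of $i$ coincident points on the real line. Place each group so far from all earlier points that the radius condition prevents it from joining an earlier micro-cluster. Every group then forms its own o-micro-cluster, and none is promoted.

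The $vl$ groups of bucket 1 survive, since they can be tested only at age 0, where $w=1=\xi(0)$. For $i\ge2$, consider the $v(l-1)/i$ groups that arrive after the first time unit of bucket $i$. They are tested only at ages $a<(i-1)l$. As $\lambda\to0$, their weight $i2^{-\lambda a}$ tends to $i$, while $\xi(a)$ tends to $1+a/l<i$. There are finitely many pairs $(i,a)$, so for small $\lambda$ all these groups survive. Thus $N\ge vl+v(l-1)(H_B-1)=v+v(l-1)H_B$. ∎

For $l=14$ and $B=4$, this gives $N\ge\frac{337}{12}v>28v=vl\log4$. The condition $T>4l$ therefore cannot be relaxed to $T\ge4l$.

The rounding cannot be ignored either. Fix any $T$, and take $\beta\mu=2$ and $\lambda>1$, so that $\tau=1/\lambda$ and $l=1$. If all points are sufficiently far apart, the last time unit creates $v$ o-micro-clusters, and they all pass the test at age 0. Formula (1.1) equals $v\log(\lambda T)/\lambda$, which is below $v$ for large $\lambda$. So the unrounded formula can fail however many periods have elapsed.

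For fixed parameters, on the other hand, it does hold eventually. The total weight of the stream is bounded, a fact used in [1] to count potential micro-clusters. Letting the charges fade with the weights gives a bound on the buffer that is free of $T$.

**THEOREM 5.1.** *For every $T\ge1$, we have $N\le vl(2+\ln(\beta\mu))$. Consequently, (1.1) holds as printed, whether or not $\tau$ is an integer, whenever $\log(T/\tau)\ge\frac l\tau(2+\ln(\beta\mu))$.*

*Proof.* At most $vl$ o-micro-clusters contain a point of bucket 1. Each of the others passed the test at time $s$ with its present points. Divide one unit among these points in proportion to their weights at time $s$.

Write $S_k=\xi(kl)$. A point of bucket $k+2$ had age above $kl$ at time $s$. Its weight was at most $q^k$, and the weight of its micro-cluster was at least $S_k$, so its share is at most $q^k/S_k$. This ratio is 1 for $k=0$. For $k\ge1$ it equals $1-S_{k-1}/S_k\le\ln(S_k/S_{k-1})$. Summing over all points gives

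$$N\le vl+vl\sum_{k\ge0}\frac{q^k}{S_k}\le vl\Big(2+\ln\frac1{1-q}\Big).$$

Finally, $q\le2^{-\lambda\tau}=1-1/(\beta\mu)$, so $1/(1-q)\le\beta\mu$. The second assertion follows by comparing with (1.1). ∎

## 6 Conclusion

The memory theorem of DenStream follows from one fact: an o-micro-cluster with less than one unit of harmonic charge fails the latest pruning test. This gives the harmonic bound of [1] for every $T$, and the logarithmic bound, with the actual period $l$, for $T>4l$. The unrounded formula is false in general, but holds for each choice of parameters once $T$ is large enough. It would be interesting to determine the exact worst-case size of the buffer as a function of $\lambda$, $\beta\mu$ and $T$.
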